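# Minimax rates for the $L_p$-error of smooth isotonic density estimators on the half-line

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a smooth function with negative slope on a compact interval, the smoothed Grenander estimator and the isotonized kernel estimator have, to first order, the same $L_p$-error as the ordinary kernel estimator. We ask whether isotonization can ever change the order of this error, and show that it does for densities on $[0,\infty)$. We determine minimax rates for densities that are both decreasing and smooth. In an explicit range of parameters, they are faster by a power of $n$ than the rates under either assumption alone. For bounded decreasing densities with bounded second derivative, the $L_2$-rate is $n^{-7/18}$, whereas neither assumption alone gives better than $n^{-1/3}$. For $1\le p\le2$, smoothness measured in $L_p$, and a general integrable tail envelope, both smooth isotonic estimators are minimax up to a constant at every sample size. They need only one global bandwidth, which can be chosen from the data.

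*MSC subject classifications:* Primary 62G07; secondary 62G20.

*Keywords:* $L_p$ loss, minimax rate, smoothed Grenander estimator, isotonized kernel estimator, heavy tails, bandwidth selection.

## 1. Introduction

Decreasing densities are common models for waiting times and sizes, which often have no natural upper bound. The maximum likelihood estimator of such a density was derived in [10]. It is a step function that converges at rate $n^{-1/3}$ [17], and this rate cannot be improved without further assumptions [2].

When the density is also smooth, one can either smooth the Grenander estimator or isotonize a kernel estimator. The two orders are compared in [15] for regression, and the second is studied in [7] and [18] for densities. Lopuhaä and Musta [14] give central limit theorems for the $L_p$-errors of both estimators on a compact interval. The centering and the variance are the same as for the ordinary kernel estimator. This agrees with the minimax results in [13] and [6], where an order restriction brings no asymptotic gain over smoothness.

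In this paper we ask whether a smooth isotonic estimator can be better, in order of magnitude, than both estimators from which it is built. We find that it can, once the support is unbounded. In that setting the two assumptions have been studied separately. Smooth densities are treated in [11], [12] and [9], where the tails are shown to slow down estimation for small $p$. Monotone densities with heavy tails are treated in [1]. We know of no result for the intersection beyond the better of the two separate bounds.

Our main results, Theorems 6.1 and 6.2, determine the minimax rate on the intersection. Two cases illustrate them.

- For bounded densities with bounded second derivative, the $L_2$-rate is no better than $n^{-1/3}$ [12]. Adding monotonicity changes it to $n^{-7/18}$. No tail condition is involved.
- For an integrable second derivative and a tail of order $t^{-1-\alpha}$, $0<\alpha<1$, monotonicity changes the exponent of the $L_1$-rate from $2\alpha/(2+3\alpha)$ to $(1+\alpha)/(3+2\alpha)$. The latter always exceeds $1/3$.

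In both cases the smooth isotonic estimators attain the new rate. In the second case they beat the Grenander estimator and the kernel estimator by a power of $n$ even at a fixed Pareto density.

The reason is that, for every $R$, their stochastic error obeys a kernel-type bound to the left of $R$ and a Grenander-type bound to the right of $R$. For the smoothed Grenander estimator, kernel-type bounds are usually derived from a Kiefer–Wolfowitz theorem, as in [5]. This requires a slope bounded away from zero, which is impossible on the half-line. We use instead a local form of Marshall's lemma [16] that holds for every decreasing density. For the isotonized kernel estimator, it is known that isotonization does not increase the error [7]. We use this contraction only to remove the bias, and obtain the gain from the min-max formula.

Section 2 contains the assumptions, and Section 3 treats the kernel and Grenander estimators. The two smooth isotonic estimators are studied in Sections 4 and 5. Minimax rates are derived in Section 6, and a data-driven bandwidth is given in Section 7. Technical lemmas are collected in Section 8.

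## 2. Assumptions and notations

Let $X_1,\dots,X_n$, $n\ge2$, be independent with density $\lambda$ on $[0,\infty)$. Denote the distribution function by $\Lambda$ and its empirical version by $\Lambda_n$, and put $M_n=\Lambda_n-\Lambda$. We write $\|\cdot\|_{p,I}$ for the $L_p$-norm on $I$, omitting $I=[0,\infty)$. The risk of an estimator is
$$\mathcal R_p(\hat\lambda)=\big(\mathbb E\|\hat\lambda-\lambda\|_p^p\big)^{1/p}.$$

Fix $A\ge1$, $s>1$, $1\le q\le\infty$, and a nonincreasing function $G:[1,\infty)\to[0,1]$. Put $g(t)=G(t)/t$ and $m=\lceil s\rceil-1$. We consider three assumptions.

**(A1)** $\lambda$ is nonincreasing.

**(A2)** $\lambda\le A$ on $[0,\infty)$ and $\lambda\le g$ on $[1,\infty)$.

**(A3)** $\lambda^{(m-1)}$ is locally absolutely continuous and
$$[\lambda]_{s,q}:=\sup_{h>0}h^{m-s}\|\lambda^{(m)}(\cdot+h)-\lambda^{(m)}\|_q\le A .$$

Since (A1) implies $t\lambda(t)\le1$, the choice $G\equiv1$ puts no restriction on the tail of a decreasing density. For $s=2$, (A3) holds when $\|\lambda''\|_q\le A$.

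For $0<b\le1$, let $K_b(t,u)$ be a measurable kernel. We assume that there are a constant $\kappa$ and an integer $r\ge s$ such that, for each $t\ge0$:

- $K_b(t,\cdot)$ vanishes outside $I_b(t)=[(t-b)_+,t+b]$;
- its total variation on $\mathbb R$ is at most $\kappa/b$, so that $|K_b|\le\kappa/(2b)$;
- $\int K_b(t,u)u^j\,du=t^j$ for $0\le j<r$.

The kernel in [14], with its boundary correction at zero, satisfies this with $r=2$. Local polynomial kernels give any $r$. Define
$$S_bf(t)=\int K_b(t,u)f(u)\,du,\qquad \hat\lambda_n^K(t)=\int K_b(t,u)\,d\Lambda_n(u).$$

Let $\mathrm{CM}\,F$ be the least concave majorant on $[0,\infty)$ of a bounded function $F$. It is nondecreasing. For $f\in L_1$, let $\Pi f$ be the slope of the least concave majorant of $t\mapsto\int_0^tf$. The Grenander estimator $\tilde\lambda_n$ is the slope of $\tilde\Lambda_n=\mathrm{CM}\,\Lambda_n$, and the smooth isotonic estimators are
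$$\tilde\lambda_n^{SG}=S_b\tilde\lambda_n,\qquad \tilde\lambda_n^{GS}=\Pi\hat\lambda_n^K .$$
In the second estimator the boundary correction is applied to the density, whereas in [14] it is applied to the cumulative function.

We also write
$$\xi_n=\hat\lambda_n^K-S_b\lambda,\qquad Z_n(t)=\int_0^t\xi_n,\qquad \bar\lambda(t)=\lambda((t-1)_+).$$
For a function $\Xi$ and $h\ge0$, let
$$N_h[\Xi](t)=\sup_{v\ge0,\ v\ne t}\frac{|\Xi(v)-\Xi(t)|}{h\vee|v-t|},$$
and let $N_h^+[\Xi](t)$ be the same supremum over $v>t$. The error of the Grenander estimator in the tail will be described by the nonincreasing function
$$\psi_n(t)=\min\Big\{\Big(\frac{g(t)^2}{nt}\Big)^{1/3},\ g(t)\Big\},\qquad t\ge1 .$$
Our bound on the stochastic error is
$$V_n(b,R)=\frac{1+\|\sqrt\lambda\|_{p,[0,R]}}{\sqrt{nb}}+\|\psi_n\|_{p,[R,\infty)}+\frac{\log(2R)}{\sqrt n}. \tag{1}$$
Unless stated otherwise, positive constants $c,C$ depend only on $p,q,s,A,\kappa$.

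## 3. Kernel estimator and Grenander estimator

Under (A3), Taylor's formula gives, for almost every $t$,
$$|S_b\lambda(t)-\lambda(t)|\le Cb^{m-1}\int_{-(b\wedge t)}^b\int_0^1|\lambda^{(m)}(t+yv)-\lambda^{(m)}(t)|\,dy\,dv .$$
Hence, by Minkowski's inequality,
$$\|S_b\lambda-\lambda\|_q\le Cb^s. \tag{2}$$
The following elementary bounds serve as a benchmark.

**Proposition 3.1.** *Let $\lambda(t)=\alpha(1+t)^{-1-\alpha}$ with $0<\alpha<1$. Suppose that $K_b(t,u)=b^{-1}k((t-u)/b)$ for $t\ge b$, where $k$ is a symmetric probability density. Then, for some $c=c(\alpha,k)>0$,*
$$\inf_{0<b\le1}\mathcal R_1(\hat\lambda_n^K)\ge cn^{-2\alpha/(2+3\alpha)},\qquad \liminf_{n\to\infty} n^{1/3}\mathcal R_1(\tilde\lambda_n)>0 .$$

*Proof.* Since $\lambda''$ is bounded away from zero on $[0,3]$, the bias on $[1,2]$ is at least $cb^2$. For $t\ge t_0=1\vee(4nb)^{1/(1+\alpha)}$, the window $I_b(t)$ contains an observation with probability at most $2nb\lambda(t-1)\le1/2$. When it is empty, $\hat\lambda_n^K(t)=0$. The risk is therefore at least $\max\{cb^2,(1+t_0)^{-\alpha}/2\}$, and minimizing over $b$ gives the first claim.

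By [17], $n^{1/3}(\tilde\lambda_n(t)-\lambda(t))$ has a nondegenerate limit law at each $t>0$, because $\lambda$ is smooth with $\lambda'(t)<0$. Fatou's lemma gives the second claim. ∎

## 4. Smoothed Grenander estimator

We begin with a deterministic inequality. It is related to the contraction in sliding window norms of [19], but it is localized at one point.

**Lemma 4.1.** *Assume (A1). For all $t\ge0$,*
$$|\tilde\lambda_n^{SG}(t)-S_b\lambda(t)|\le6\kappa\,N_b[M_n](t).$$

*Proof.* Put $N=N_b[M_n](t)$ and $D=\tilde\Lambda_n-\Lambda$. Call zero and the kinks of $\tilde\Lambda_n$ vertices. Then $D\ge M_n$, with equality at the vertices. Moreover, $D$ is convex between consecutive vertices, and it is convex and nonincreasing after the last one.

Take $x,y\in I_b(t)$, in either order. Let $z$ be the vertex closest to $y$ in the closed interval with endpoints $x,y$, and put $z=x$ if there is none. In both cases,
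$$D(z)-D(x)\le M_n(z)-M_n(x)\le2bN .$$
If $z\ne y$, let $\tau$ be the first vertex met when moving from $y$ away from $z$. Then $D$ is convex between $z$ and $\tau$, and $|M_n(\tau)-M_n(z)|\le(|\tau-z|+2b)N$. Hence
$$D(y)-D(z)\le\frac{|y-z|}{|\tau-z|}\big(M_n(\tau)-M_n(z)\big)\le4bN .$$
If no such $\tau$ exists, then $z<y$ and $D$ is nonincreasing on $[z,y]$, so the same bound holds.

Thus $D$ oscillates by at most $6bN$ on $I_b(t)$. The result follows from integration by parts in $\int K_b(t,u)\,dD(u)$. ∎

**Theorem 4.2.** *Assume (A1)–(A2) and let $1\le p\le2$. For all $n$, $0<b\le1$ and $R\ge1$,*
$$\mathcal R_p(\tilde\lambda_n^{SG})\le\|S_b\lambda-\lambda\|_p+CV_n(b,R),$$
*where $V_n$ is defined in (1).*

*Proof.* By Lemma 4.1 and Lemma 8.1(iii),
$$\mathbb E|\tilde\lambda_n^{SG}(t)-S_b\lambda(t)|^2\le C\Big\{\frac{\bar\lambda(t/2)}{nb}+\frac1{n(1+t)^2}\Big\}. \tag{3}$$
Monotonicity gives $\int_0^{9R}\bar\lambda(t/2)^{p/2}dt\le2A^{p/2}+9\int_0^R\lambda^{p/2}$. As $p\le2$, it follows from (3) and Jensen's inequality that
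$$\big(\mathbb E\|\tilde\lambda_n^{SG}-S_b\lambda\|_{p,[0,9R]}^p\big)^{1/p}\le CV_n(b,R).$$
On the remaining interval, $|K_b|\le\kappa/(2b)$ and $b\le R$ yield
$$\|S_b(\tilde\lambda_n-\lambda)\|_{p,[9R,\infty)}\le\kappa\|\tilde\lambda_n-\lambda\|_{p,[8R,\infty)} .$$
Lemma 8.3, with $\Xi=M_n$, completes the proof. ∎

**Remark 4.3.** The estimator does not depend on $R$ or $G$, so the bound holds for the best choice of both. No regularity of $\lambda$ and no lower bound on its slope are required.

## 5. Isotonized kernel estimator

The same bound holds when the two steps are interchanged.

**Theorem 5.1.** *Assume (A1)–(A2) and let $1\le p\le2$. For all $n$, $0<b\le1$ and $R\ge1$,*
$$\mathcal R_p(\tilde\lambda_n^{GS})\le\|S_b\lambda-\lambda\|_p+CV_n(b,R).$$

*Proof.* Let $\hat f=\Pi(\lambda+\xi_n)$, which is the slope of $\mathrm{CM}(\Lambda+Z_n)$. By Lemma 8.2(ii),
$$\|\tilde\lambda_n^{GS}-\hat f\|_p\le\|S_b\lambda-\lambda\|_p .$$
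If $|t'-t|\le b$, then $I_b(t')\subset[t-2b,t+2b]$, and integration by parts gives $|\xi_n(t')|\le2\kappa N_b[M_n](t)$. Lemma 8.2(i) with $h=0$ now shows that, almost everywhere,
$$|\hat f(t)-\lambda(t)|\le N_0[Z_n](t)\le2\kappa N_b[M_n](t)+N_b[Z_n](t).$$
By Lemma 8.1(iii), $\mathbb E|\hat f(t)-\lambda(t)|^2$ is bounded by the right-hand side of (3). We integrate this over $[0,8R]$ as before. On $[8R,\infty)$ we apply Lemma 8.3 with $\Xi=Z_n$. ∎

## 6. Minimax rates

Let $\mathcal R_n^*=\inf_{\hat\lambda}\sup_\lambda\mathcal R_p(\hat\lambda)$, where the infimum is over all estimators and the supremum is over all densities satisfying (A1)–(A3). Throughout this section $A\ge A_0$, where $A_0=A_0(s,q)$ is the constant in Lemma 8.4.

### 6.1. General envelopes

Define
$$\mu_b(t)=\min\Big\{\Big(\frac{g(t)}{nb}\Big)^{1/2},\ \Big(\frac{g(t)^2}{nt}\Big)^{1/3},\ g(t)\Big\},\qquad \Psi_n(b)=\frac1{\sqrt{nb}}+\|\mu_b\|_{p,[1,\infty)} .$$
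The three terms in $\mu_b$ correspond to kernel smoothing, isotonization, and estimation by zero.

**Theorem 6.1.** *Let $1\le p=q\le2$ and $\int_1^\infty g\le B$. There are constants $c,C$, depending only on $p,s,A,B,\kappa$, such that the following holds for every $n$.*

*i) Under (A1)–(A3), for every $0<b\le1$,*
$$\mathcal R_p(\tilde\lambda_n^{SG})+\mathcal R_p(\tilde\lambda_n^{GS})\le C\{b^s+\Psi_n(b)\}.$$

*ii) $\displaystyle \mathcal R_n^*\ge c\inf_{0<b\le1}\{b^s+\Psi_n(b)\}$.*

*Proof.* For (i), let $R$ be the supremum of all $t\ge1$ with $t^2\le nb^3g(t)$, or $R=1$ if there are none. Then $R\le n^{1/3}$. Moreover, $\mu_b=(g/(nb))^{1/2}$ on $[1,R)$ and $\mu_b=\psi_n$ on $(R,\infty)$. By (A2),
$$V_n(b,R)\le C\Psi_n(b)+n^{-1/2}\log(2n).$$
The last term is at most $Cn^{-s/(2s+1)}\le C\{b^s+(nb)^{-1/2}\}$. Now apply (2) and Theorems 4.2 and 5.1.

For (ii), note that $\Psi_n$ is continuous and decreasing, tends to infinity at zero, and satisfies $\Psi_n(1)\le1+B^{1/p}$. Let $b$ solve $b^s=\Psi_n(b)$ if $\Psi_n(1)\le1$, and let $b=1$ otherwise. In both cases,
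$$b^s\le\Psi_n(b)\le Cb^s,\qquad b\ge n^{-1/(2s+1)}\ge n^{-1/3}. \tag{4}$$
Put $x_j=2^j$, $a_0=1$, and $a_j=g(x_j)$ for $j\ge1$, omitting indices with $a_j=0$. Let
$$\delta_j=\min\Big\{\Big(\frac{a_j}{nb}\Big)^{1/2},\Big(\frac{a_j^2}{nx_j}\Big)^{1/3},a_j\Big\},\qquad h_j=\max\Big\{b,\frac{x_j\delta_j}{a_j}\Big\}.$$
Then $\sum_jx_ja_j\le1+2B$, $h_j\le x_j$, $n\delta_j^2h_j\le a_j$ and $\delta_j\le a_jh_j/x_j$.

By (4), $\delta_0=(nb)^{-1/2}\ge\mu_b(1)$, while $\delta_j=\mu_b(x_j)$ for $j\ge1$. Since $\mu_b$ is nonincreasing,
$$\tfrac12\Psi_n(b)\le\Big(\sum_jx_j\delta_j^p\Big)^{1/p}\le2\Psi_n(b).$$
Together with $h_j\ge b$ and (4), this shows that $(x_j^{1/p}\delta_jh_j^{-s})_j$ has $\ell_p$-norm at most $C$. Apply Lemma 8.4 to the indices $j\le J$ and let $J\to\infty$. We obtain $\mathcal R_n^*\ge c\Psi_n(b)$, and (ii) follows from (4). ∎

### 6.2. Power envelopes

We now take $G(t)=t^{-\alpha}$ with $\alpha\ge0$, and allow constants to depend on $\alpha$. Put $d=(3+\alpha)s+3+2\alpha-3/q$ and
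$$\rho=\frac13+\frac{(s-1)(1-1/p+2\alpha/3)}{d},\qquad \nu=\frac{s(1+\alpha-1/p)}{(s+1)(1+\alpha)-1/q},$$
$$\rho_0=\frac{s}{2s+1},\qquad \gamma=\frac1p-\frac{s(1+\alpha)+1/q}{2s+1}.$$
For $\alpha=0$, the range $\gamma>0$ is the tail zone of [9], and $\nu$ is the exponent found there.

**Theorem 6.2.** *Let $1\le p<\infty$, $p\le q\le\infty$ and $(p,\alpha)\ne(1,0)$.*

*i) If $p(1+\alpha)<2$ or $(p,\alpha)=(2,0)$, then*
$$cn^{-\rho}\le\mathcal R_n^*\le Cn^{-\rho}.$$
*Both $\tilde\lambda_n^{SG}$ and $\tilde\lambda_n^{GS}$ attain this rate with $b=n^{-(2+\alpha-1/q)/d}$.*

*ii) In all cases, $c\le n^{\rho\wedge\rho_0}\mathcal R_n^*\le C\log n$. If (A1) is dropped, the same holds with $\nu$ in place of $\rho$. If instead (A3) is dropped, the minimax risk is at least $cn^{-1/3}$.*

*iii) If $\gamma>0$, then $\max(\nu,1/3)<\rho<\rho_0$. If $\gamma\le0$, then $\rho\wedge\rho_0=\nu\wedge\rho_0=\rho_0$. Thus monotonicity improves the exponent if and only if $\gamma>0$.*

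*Proof.* For $x\ge1$, define $b_x$ and $\delta_x$ by
$$\delta_x=x^{-1/q}b_x^s=\Big(\frac{g(x)}{nb_x}\Big)^{1/2},\qquad\text{so that}\qquad x^{1/p}\delta_x=n^{-\rho_0}x^\gamma. \tag{5}$$
Let $R=n^{(s-1)/d}$ and $T=n^{s/((s+1)(1+\alpha)-1/q)}$. Substitution shows that $b_R$ is the bandwidth in (i), and that
$$\delta_R=\frac{g(R)b_R}{R}=\Big(\frac{g(R)^2}{nR}\Big)^{1/3},\qquad R^{1/p}\delta_R=n^{-\rho}, \tag{6}$$
$$\delta_T=g(T),\qquad T^{1/p}\delta_T=n^{-\nu}. \tag{7}$$
The ratio $\delta_x/g(x)$ is a positive power of $x/T$. At $x=R$ it equals $b_R/R$, so $T/R$ is a positive power of $n$. Part (iii) now follows from (5)–(7) and $\rho>1/3$. For $1\le x\le T$, we also obtain
$$\delta_x\le g(x),\qquad b_x\le1,\qquad nb_xg(x)\ge1. \tag{8}$$

*Lower bounds.* Apply Lemma 8.4 to the single quadruple $(x,g(x),b_x,\delta_x)$ with $x\in\{1,R,T\}$. By (5) and (8), it gives the bound $cx^{1/p}\delta_x$ under (A2)–(A3). The condition for (A1) holds at $x=R$ by (6), and at $x=1$ because $b_1^s\le b_1$. When (A3) is dropped, use $(1,1,n^{-1/3},n^{-1/3})$. This proves all the lower bounds.

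*Bias.* Assume (A1)–(A3) and let $b=b_R$. By (2) and (5), $\|S_b\lambda-\lambda\|_q\le CR^{1/q}\delta_R$. Hölder's inequality bounds the $L_1$-norm on $[0,2R]$ by $CR\delta_R$. For $t\ge2R$, monotonicity gives
$$|S_b\lambda(t)-\lambda(t)|\le\kappa\{\lambda(t-b)-\lambda(t+b)\}.$$
The integral of this over $[2R,\infty)$ is at most $2\kappa bg(R)=2\kappa R\delta_R$. Interpolation between $L_1$ and $L_q$ yields
$$\|S_b\lambda-\lambda\|_p\le CR^{1/p}\delta_R=Cn^{-\rho}. \tag{9}$$

*Upper bounds for $p(1+\alpha)\le2$.* Here $p\le2$ and
$$(2s+1)\gamma=s(2/p-1-\alpha)+1/p-1/q\ge0,$$
so that $\rho\le\rho_0<1/2$. The last term of $V_n(b_R,R)$ is therefore at most $Cn^{-\rho}$. Since $p(1+2\alpha/3)>1$,
$$\|\psi_n\|_{p,[R,\infty)}\le Cn^{-1/3}R^{1/p-1-2\alpha/3}=Cn^{-\rho}.$$
Under the conditions of (i),
$$1+\|\sqrt\lambda\|_{p,[0,R]}\le CR^{1/p}g(R)^{1/2}.$$
This follows from (A2) if $p(1+\alpha)<2$, and from $\int\lambda=1$ if $(p,\alpha)=(2,0)$. Hence the first term of $V_n(b_R,R)$ is also at most $Cn^{-\rho}$, and (i) follows from (9) and Theorems 4.2 and 5.1. In the other cases with $p(1+\alpha)=2$, the last display holds with an additional factor $\log n$, which gives (ii).

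*Remaining upper bounds.* If $\lambda\le\ell$ on $I_b(t)$, the variance bound and Rosenthal's inequality give
$$\mathbb E|\xi_n(t)|^p\le C\Big\{\Big(\frac{\ell}{nb}\Big)^{p/2}+\mathbf 1_{\{p>2\}}\,\ell\,(nb)^{1-p}\Big\}. \tag{10}$$
For $x=2^j\le T$, use the kernel estimator with bandwidth $b_x$ on $[x,2x)$, or on $[0,2)$ if $x=1$. By (A2) we may take $\ell=Cg(x)$. Then (2), (5), (8) and (10) bound the risk on this piece by $Cn^{-\rho_0}x^\gamma$. There are at most $C\log n$ pieces.

If (A1) is dropped, use this estimator on $[0,T]$ and zero beyond $T$. The latter part contributes at most $\|g\|_{p,[T,\infty)}\le Cn^{-\nu}$.

If (A1) holds and $p(1+\alpha)>2$, use it on $[0,R]$, and use the bandwidth $b_R$ beyond $R$. There the bias is bounded by (9). In (10), take $\ell=\bar\lambda(t)\le Cg(t)$. We have $\int_R^\infty\bar\lambda\le CRg(R)$, also when $\alpha=0$. Hence, by (8),
$$\mathbb E\|\xi_n\|_{p,[R,\infty)}^p\le CR\delta_R^p\Big\{1+\mathbf 1_{\{p>2\}}(nb_Rg(R))^{1-p/2}\Big\}\le Cn^{-p\rho}.$$
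Summing over the pieces proves (ii). ∎

**Remark 6.3.** For $s=p=2$, $q=\infty$ and $\alpha=0$, we get $\rho=7/18$, $\nu=1/3$ and $b=n^{-2/9}$. For $s=2$, $p=q=1$ and $0<\alpha<1$, we get
$$\rho=\frac{1+\alpha}{3+2\alpha}>\max\Big\{\frac13,\frac{2\alpha}{2+3\alpha}\Big\}.$$
The density in Proposition 3.1 belongs to this second class. At that density, with the kernel of [14], both smooth isotonic estimators therefore improve by a power of $n$ on the Grenander estimator and on the kernel estimator with any global bandwidth $b\le1$.

**Remark 6.4.** The logarithm in part (ii) cannot be removed altogether. Let $p=q<2$ and $p(1+\alpha)=2$. For $nb^3\ge1$, the function $\Psi_n(b)$ is of order $(nb)^{-1/2}\{\log(2nb^3)\}^{1/p}$. Theorem 6.1 then gives the exact order $\{n^{-1}(\log n)^{2/p}\}^{\rho_0}$. The case $q<p$ is not covered by our results.

## 7. Bandwidth selection

The optimal bandwidth depends on both the smoothness and the tail. Since it is a single number, it can be chosen by the minimum distance method of [4], in the $L_p$-form used in [8].

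Let $n\ge4$ and $1\le p\le2$. From the first $\lceil n/2\rceil$ observations, compute either smooth isotonic estimator with bandwidths $2^{-l}$, $0\le l\le\log_2n$, and call the results $f_l$. Let $\mathbb P'$ be the empirical measure of the other observations. Put
$$\phi_{ij}=\frac{\operatorname{sgn}(f_i-f_j)|f_i-f_j|^{p-1}}{\|f_i-f_j\|_p^{p-1}},\qquad \Delta_l=\max_{i,j}\Big|\int\phi_{ij}f_l-\int\phi_{ij}\,d\mathbb P'\Big|,$$
with $\phi_{ij}=0$ if $f_i=f_j$. Let $\hat l$ minimize $\Delta_l$.

**Theorem 7.1.** *Under (A1)–(A2),*
$$\mathcal R_p(f_{\hat l})\le3\min_l\mathcal R_p(f_l)+Cn^{-1/2}\log n .$$
*Consequently, $f_{\hat l}$ attains the minimax rates of Theorem 6.1 and Theorem 6.2(i) for all $1<s\le r$, without knowledge of $s$, $q$, $A$ or $G$.*

*Proof.* Let $p'\ge2$ be the conjugate exponent of $p$. Then $\|\phi_{ij}\|_{p'}\le1$ and $\int\phi_{ij}(f_i-f_j)=\|f_i-f_j\|_p$. Put $W=\max_{i,j}|\int\phi_{ij}\,d\mathbb P'-\int\phi_{ij}\lambda|$. For every $l$,
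$$\|f_{\hat l}-f_l\|_p\le\Delta_{\hat l}+\Delta_l\le2\Delta_l\le2\|f_l-\lambda\|_p+2W .$$
Jensen's inequality gives $\int\phi_{ij}^2\lambda\le A$. Conditioning on the first part of the sample and summing variances, we find $\mathbb EW^2\le C(\log n)^2/n$. This proves the inequality.

The bandwidths in (4) and in Theorem 6.2(i) lie in $[n^{-1/3},1]$. Rounding them down to the grid and halving $n$ changes the upper bounds only by constant factors. Finally, $n^{-1/2}\log n\le Cn^{-\rho_0}\le C\mathcal R_n^*$. ∎

## 8. Auxiliary results and proofs

### 8.1. Proofs for Sections 4 and 5

In this subsection we assume (A1)–(A2). The process $\Xi$ is either $M_n$ or $Z_n$, and $\hat f$ is the slope of $\hat F=\mathrm{CM}(\Lambda+\Xi)$. We omit $\Xi$ from $N_h$ and $N_h^+$.

**Lemma 8.1.** *For all $t\ge0$ and $h>0$:*

*i) $\mathbb E\sup|\Xi|^2\le C/n$, and the variation measure satisfies $\mathbb E|d\Xi|(u)\le C\bar\lambda(u)\,du$;*

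*ii) $\mathbb EN_h^+(t)^2\le C\bar\lambda(t)/(nh)$;*

*iii) $\mathbb EN_h(t)^2\le C\bar\lambda(t/2)/(nh)+C/(n(1+t)^2)$.*

*Proof.* We first show that, for every interval $I\subset[0,\infty)$,
$$\mathbb E\sup_{u,v\in I}|\Xi(v)-\Xi(u)|^2\le\frac Cn\int_I\bar\lambda. \tag{11}$$
For the centered empirical distribution function of any i.i.d. sample $U_1,\dots,U_n$, the left-hand side is at most $C\,\mathbb P(U_1\in I)/n$. This follows by symmetrization and Doob's inequality, applied conditionally on the sample. It proves (11) for $M_n$.

For $Z_n$, let $K_b^\pm$ be the positive and negative parts of $K_b$. Given $X_i$, draw $U_i^\pm$ with subdensity $\kappa^{-1}K_b^\pm(\cdot,X_i)$ on $[0,\infty)$ and the remaining mass at infinity. Unconditionally, these variables have subdensities at most $\bar\lambda$. If $M_n^\pm$ are their centered empirical distribution functions, then
$$Z_n=\kappa\,\mathbb E[M_n^+-M_n^-\mid X_1,\dots,X_n].$$
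Thus (11) follows from Jensen's inequality.

Since $\int\bar\lambda\le A+1$, the first claim in (i) follows from (11). The second follows from $|dM_n|\le d\Lambda_n+d\Lambda$ and $\mathbb E|\xi_n|\le2\kappa\bar\lambda$.

Next, let $0\le x\le t$. Split the range $v\ge x$ into $|v-t|\le h$ and $2^{i-1}h<|v-t|\le2^ih$, $i\ge1$. By (11),
$$\mathbb E\sup_{v\ge x}\frac{|\Xi(v)-\Xi(t)|^2}{(h\vee|v-t|)^2}\le C\sum_{i\ge0}\frac{2^ih\,\bar\lambda(x)}{n(2^ih)^2}\le\frac{C\bar\lambda(x)}{nh}.$$
Taking $x=t$ gives (ii). For $t\le2$, taking $x=0$ gives (iii), because $\bar\lambda(t/2)=\bar\lambda(0)$. For $t>2$, take $x=t/2$ and bound the supremum over $v<t/2$ by $4\sup|\Xi|/t$. ∎

The next two facts are standard on compact intervals.

**Lemma 8.2.** *i) If $\hat F$ is differentiable at $t>0$ and $0\le h\le t$, then*
$$\lambda(t+h)-N_h(t+h)\le\hat f(t)\le\lambda(t-h)+N_h^+(t-h).$$

*ii) For $f_1,f_2\in L_1$, we have $\|\Pi f_1-\Pi f_2\|_p\le\|f_1-f_2\|_p$.*

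*Proof.* Let $F=\Lambda+\Xi$, $u=t-h$ and $\sigma=\sup_{v>t}(F(v)-F(u))/(v-u)$. Suppose that $\sigma<\hat f(t)$, and consider the line through $(t,\hat F(t))$ with slope $\sigma$. On $[0,t]$ it lies above the tangent to $\hat F$ at $t$, hence above $F$. On $(t,\infty)$ it lies above $F$, because $\hat F(t)\ge F(u)+\sigma(t-u)$. It therefore supports $\hat F$ at $t$, which contradicts differentiability. Thus $\hat f(t)\le\sigma\le\lambda(u)+N_h^+(u)$. The lower bound in (i) is symmetric.

For (ii), we use that isotonic regression of finite vectors is a contraction in $\ell_p$ [19, Theorem 1 and Lemma 1]. Apply this to the averages of $f_1$ and $f_2$ over the cells of length $1/j$ in $[0,j]$. Averaging does not increase the $L_p$-distance. As $j\to\infty$, the corresponding concave majorants on $[0,j]$ converge pointwise to those of the primitives of $f_1,f_2$ on $[0,\infty)$. Their slopes then converge almost everywhere, and Fatou's lemma gives (ii). ∎

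The following tail bound uses the min-max approach to risk bounds; see [20], and see [3] for nonasymptotic $L_1$-bounds for the Grenander estimator.

**Lemma 8.3.** *For $1\le p\le2$ and $R\ge1$,*
$$\mathbb E\|\hat f-\lambda\|_{p,[8R,\infty)}^p\le C\big\{\|\psi_n\|_{p,[R,\infty)}^p+n^{-p/2}\big\}.$$

*Proof.* Let $x=2^jR$ with $j\ge0$, and put $J=[8x,16x]$ and $a=g(2x)$. We claim that
$$\mathbb E\int_J|\hat f-\lambda|^p\le C\big\{x\psi_n(2x)^p+n^{-p/2}x^{1-p}\big\}, \tag{12}$$
$$\mathbb E\int_J(\hat f-\lambda)_+\le Cx\psi_n(2x). \tag{13}$$
For $t\in J$ and $0<h\le x$, both $\bar\lambda(t-h)$ and $\bar\lambda((t+h)/2)$ are at most $a$.

First suppose that $nax\ge1$, and put
$$e(t)=\inf_{0<h\le x}\Big\{\lambda(t-h)-\lambda(t+h)+\sqrt{a/(nh)}\Big\}.$$
By Lemmas 8.1 and 8.2, for almost every $t\in J$,
$$\mathbb E(\hat f(t)-\lambda(t))_+^2\le Ce(t)^2,\qquad \mathbb E(\hat f(t)-\lambda(t))^2\le Ce(t)^2+\frac C{nx^2}.$$
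Let $y_0=(a^2/(nx))^{1/3}$, which is at most $2\psi_n(2x)$. For $y\ge y_0$, the value $h=a/(ny^2)$ is at most $x$. Since $\int_J\{\lambda(t-h)-\lambda(t+h)\}\,dt\le2ha$, Markov's inequality gives
$$|\{t\in J:e(t)>2y\}|\le\frac{2ha}{y}=2x\Big(\frac{y_0}{y}\Big)^3 .$$
Consequently, $\int_Je^p\le Cxy_0^p$ for all $1\le p\le2$. This proves (12) and (13) in the first case.

Now suppose that $nax<1$, so that $a\le2\psi_n(2x)$. As $\hat f\ge0$, Lemma 8.2 gives $|\hat f(t)-\lambda(t)|\le a+N_x^+(t-x)$ almost everywhere on $J$. Lemma 8.1(ii) bounds $\mathbb EN_x^+(t-x)^2$ by $Ca/(nx)\le C/(nx)^2$, which proves (12). For $v>t-x$, we have $v\le16\{x\vee(v-t+x)\}$. Hence, by Lemma 8.1(i) and the monotonicity of $G$,
$$\mathbb EN_x^+(t-x)\le16\,\mathbb E\int_{7x}^\infty\frac{|d\Xi|(u)}{u}\le CG(2x)\int_{7x}^\infty\frac{du}{u(u-1)}\le Ca .$$
This proves (13).

Finally, $x\psi_n(2x)^p\le\int_x^{2x}\psi_n^p$. For $p>1$, the lemma follows by summing (12) over $j$. For $p=1$, we use Marshall's inequality $\sup|\hat F-\Lambda|\le\sup|\Xi|$, which holds because $\Lambda$ is concave. It gives
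$$\int_{8R}^\infty|\hat f-\lambda|\le2\int_{8R}^\infty(\hat f-\lambda)_++2\sup|\Xi| .$$
Now sum (13) over $j$ and apply Lemma 8.1(i). ∎

### 8.2. Proofs for Section 6

The lower bounds use Assouad's method, applied on several scales at once.

**Lemma 8.4.** *There is a constant $A_0=A_0(s,q)$ such that the following holds for $A\ge A_0$, $B\ge1$ and $1\le p<\infty$. Let $(x_j,a_j,h_j,\delta_j)$, $0\le j\le J$, be positive, with $x_0\ge1$ and $x_{j+1}\ge2x_j$. Let $a_j=g(x_j)$, except that $a_0=1$ is allowed when $x_0=1$. Suppose that*
$$\sum_jx_ja_j\le B,\qquad h_j\le x_j,\qquad\delta_j\le a_j,\qquad n\delta_j^2h_j\le a_j .$$
*Then there is a finite family of densities satisfying (A2) on which every estimator has*
$$\max_\lambda\mathcal R_p(\hat\lambda)^p\ge c\sum_jx_j\delta_j^p,\qquad c=c(p,q,s,B).$$
*The family satisfies (A1) if $\delta_j\le a_jh_j/x_j$ for all $j$. It satisfies (A3) if $(x_j^{1/q}\delta_jh_j^{-s})_j$ has $\ell_q$-norm at most $B$.*

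*Proof.* Fix a nonincreasing $C^\infty$ function $\beta$ with $\beta(t)=1-t$ on $[0,1/2]$ and $\beta=0$ on $[1,\infty)$. Put $\eta=1/(4B)$ and
$$\lambda_0(t)=w\beta(t)+\eta\sum_ja_j\beta(t/x_j),$$
where $w\in(0,3)$ makes $\lambda_0$ a density. Since $\sum_ja_j\le2$ and $x_j\ge1$, we have $\lambda_0\le4$ and $[\lambda_0]_{s,q}\le4[\beta]_{s,q}$. For $t\ge1$,
$$\lambda_0(t)\le\eta G(t)\sum_{x_j>t}x_j^{-1}\le g(t)/2 .$$
The intervals $Q_j=(x_j/4,x_j/2)$ are disjoint. On $Q_j$, we have $\lambda_0\ge\eta a_j/2$ and $\lambda_0'\le-\eta a_j/x_j$.

Place in $Q_j$ a total of $\lfloor x_j/h_j\rfloor\ge x_j/(2h_j)$ disjoint cells of length $h_j/4$, with left endpoints $t_{ji}$. Fix a nonzero $C^\infty$ function $\varphi$, supported in $(0,1/4)$, with integral zero. For signs $\varepsilon_{ji}$, let
$$\lambda_\varepsilon(t)=\lambda_0(t)+\theta\sum_{j,i}\varepsilon_{ji}\,\delta_j\,\varphi\Big(\frac{t-t_{ji}}{h_j}\Big),$$
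where $\theta=\theta(s,q,B)>0$ is small. Then $|\lambda_\varepsilon-\lambda_0|\le\lambda_0/2$, so $\lambda_\varepsilon$ is a density that satisfies (A2) for $A\ge6$. If $\delta_j/h_j\le a_j/x_j$ for all $j$, then also $\lambda_\varepsilon'\le0$.

At most two bumps contribute to any increment of $(\lambda_\varepsilon-\lambda_0)^{(m)}$. Therefore, by scaling,
$$[\lambda_\varepsilon-\lambda_0]_{s,q}\le C\theta\,\big\|(x_j^{1/q}\delta_jh_j^{-s})_j\big\|_{\ell_q}.$$
Under the last condition of the lemma this is at most one for small $\theta$. Thus (A3) holds with $A_0=6+4[\beta]_{s,q}$.

Suppose that $\varepsilon$ and $\varepsilon'$ differ only in one cell $Q\subset Q_j$. The Kullback–Leibler divergence between the two laws of the sample is at most
$$n\int_Q\frac{(\lambda_\varepsilon-\lambda_{\varepsilon'})^2}{\lambda_{\varepsilon'}}\le\frac{C\theta^2n\delta_j^2h_j}{\eta a_j}\le\frac12 .$$
By Pinsker's inequality, their total variation distance is at most $1/2$. On the other hand, every estimator satisfies
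$$\|\hat\lambda-\lambda_\varepsilon\|_{p,Q}^p+\|\hat\lambda-\lambda_{\varepsilon'}\|_{p,Q}^p\ge2^{1-p}\|\lambda_\varepsilon-\lambda_{\varepsilon'}\|_{p,Q}^p\ge c\,\delta_j^ph_j .$$
Hence the expected loss on $Q$, averaged over all signs, is at least $c\,\delta_j^ph_j/4$. Summing over the cells proves the lemma. ∎
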